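# A Sharp Horizon Threshold for Dynamic Mean Field Programming with Many Actions and Exponential Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mean field programming predicts that the Q-values of a Markov decision process with $N$ states, independent priors and flat Dirichlet transitions become independent as $N\to\infty$, at a fixed horizon. We ask how fast the effective horizon $H$ may grow. For exponential mean-rewards and at least $N\log^3N$ actions, we answer this for every symmetric Dirichlet prior: the optimal Q-values are asymptotically independent if and only if $H=o(H_*)$, where $H_*$ is an explicit function of $N$ and the total Dirichlet concentration $\kappa$. Its order is $\log N$ for fixed $\kappa<1$, $\log N\log\log N$ at $\kappa=1$, and $(\log N)^\kappa$ for fixed $\kappa>1$. It reaches a ceiling of $\sqrt N$ at $\kappa\approx0.187\log N$. For fixed $\kappa>1$, the Q-values at the threshold share a stable fluctuation of index one. Two further results concern a fixed number of actions. With uniform Dirichlet transitions and i.i.d. continuous mean-rewards of finite variance, the threshold is $\sqrt N$. With exponential mean-rewards, at least two actions and $\kappa\le1/\log N$, independence already fails at horizons of order $\log N$.

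## 1 Introduction

A Bayesian agent that is uncertain about the parameters of a Markov decision process (MDP) is also uncertain about its Q-values. The Bellman equation couples these values, so independent beliefs about parameters need not give independent beliefs about values.

Stamatescu (2022) argued, by a saddlepoint calculation, that the coupling disappears when the number of states $N$ is large. Under independent priors with flat Dirichlet transitions, each Q-value should behave as its own mean-reward plus a deterministic field. The resulting theory, dynamic mean field programming (DMFP), holds the discount factor $\beta$ fixed. Its author suggests that it may break down under sparsity, or when the effective horizon $H=1/(1-\beta)$ grows with $N$, and associates the second regime with heavy tails.

We locate the breakdown, jointly in horizon and sparsity, in a solvable family of priors. The mean-rewards are exponential, there are at least $N\log^3N$ actions, and each transition vector is $\mathrm{Dirichlet}(\kappa/N,\dots,\kappa/N)$. The uniform prior on the simplex is $\kappa=N$, and small $\kappa$ gives nearly deterministic transitions. Define

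$$
w(x)=\kappa\int_0^1y^{\kappa-1}e^{-xy}\,dy,\qquad z(x)=\int_0^xw(u)\,du,\qquad H_*=\min\Big\{\sqrt N,\ \frac{z(\log N)}{w(\log N)}\Big\}. \tag{1.1}
$$

Our main result is that in this family, for any sequence of concentrations, the optimal Q-values are asymptotically independent exactly when $H=o(H_*)$. Let $c_*\approx0.187$ be the root of $c\log(e/c)=1/2$ in $(0,1)$. The principal regimes are as follows.

| Total concentration $\kappa$ | Order of $H_*$ |
|---|---|
| at most a constant less than $1$ | $\log N$ |
| $1$ | $\log N\log\log N$ |
| a constant greater than $1$ | $(\log N)^\kappa$ |
| $c\log N$, with $0<c\le c_*$ | $N^{c\log(e/c)}/\sqrt{\log N}$ |
| at least $c\log N$, with $c>c_*$ | $\sqrt N$ |

The proof starts by computing the disorder average at finite $N$. Up to a small error in total variation, the optimal value vector is an i.i.d. Gumbel vector plus one random scalar, and the error bound depends on neither the horizon nor the transition prior. Independence holds when the scalar is asymptotically deterministic. Two things can prevent this: the combined fluctuation of all states, and the influence of the single best state. They give the two terms in (1.1). For fixed $\kappa>1$ we show that the second produces a stable law at the threshold, so the anticipated heavy tails do occur.

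Both ends of the range also appear with a fixed number of actions, the regime emphasised in DMFP. For the uniform Dirichlet prior and i.i.d. continuous mean-rewards of finite variance, we prove the DMFP prediction for the optimal Q-values when $H=o(\sqrt N)$, and show that it cannot be extended. For exponential mean-rewards, at least two actions and $\kappa\le1/\log N$, we show that independence fails at horizons of order $\log N$.

### 1.1 Outline

Section 2 sets out the model and Section 3 compares it with a model of travelling fronts. Section 4 collects tools. Section 5 solves the model, and Section 6 states and proves the threshold theorems. Section 7 discusses their scope. The proofs for a fixed number of actions are in the appendices.

## 2 Bayesian reinforcement learning with a growing horizon

There are $N$ states and $A$ actions. The pair $(s,a)$ has mean-reward $\rho_{sa}$ and transition vector $P_{sa}=(P_{s'|sa})_{s'}$. The optimal values are the unique solution of

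$$
Q_{sa}=\rho_{sa}+\beta P_{sa}\cdot V,\qquad V_s=\max_aQ_{sa}. \tag{2.1}
$$

Throughout, $\beta\in[1/2,1)$, $H=1/(1-\beta)$ and $L=\log N$. The parameters $\beta,\kappa,A$ may depend on $N$, and limits are taken as $N\to\infty$. We write $\bar x$ for the average of the coordinates of $x$, and $\mathbf 1$ for the all-ones vector. The letter $C$ denotes a constant independent of $N$, which may change from line to line.

**Assumption 1.** (Independence) All the $\rho_{sa}$ and $P_{sa}$ are mutually independent.

**Assumption 2.** (Symmetric Dirichlet) Each $P_{sa}$ is a copy of $P\sim\mathrm{Dirichlet}(\kappa/N,\dots,\kappa/N)$, where $\kappa>0$.

**Assumption 3.** (Exponential mean-rewards) Each $\rho_{sa}$ is exponential with mean one.

**Assumption 4.** (Many actions) $A\ge N\log^3N$.

The first three are instances of the corresponding assumptions of Stamatescu (2022). The flatness assumption there constrains only the normalised Dirichlet parameters, although the calculation is carried out for $\kappa$ of order $N$. Assumption 4 places us in the extreme value regime, which that paper uses to approximate its equations.

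We call the Q-values *asymptotically independent* if, for each fixed $k$, the joint law of any $k$ distinct Q-values is within $o(1)$ in total variation of the product of its marginals. For negative results we use the weaker statistic

$$
\Delta_N=\sup_{x,y}\big|\Pr(Q_{11}\le x,\,Q_{21}\le y)-\Pr(Q_{11}\le x)\Pr(Q_{21}\le y)\big|.
$$

It involves only two Q-values, at different states, and is unchanged by centring or rescaling them.

### 2.1 Related work in reinforcement learning

Posterior distributions over values have been approximated parametrically (Dearden et al., 1998), bounded through their variances (O'Donoghue et al., 2018), and described by distributional Bellman equations (Luis et al., 2024). The last two analyses assume an acyclic MDP, so that a transition vector is independent of the values of its successors. We work with the cyclic equation (2.1), at horizons where returns matter.

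The closest work is Stamatescu (2022), whose derivation is at fixed horizon and rests on a conjectured self-averaging property. We do not use that property, and we know of no earlier horizon threshold for the independence prediction.

Extreme value methods also appear in the choice model of Rust (1987) and the sampled Bellman operators of Dai and Zhang (2026). In those models the random choices are redrawn at every visit. Ours are drawn once.

## 3 An analogy between the Bellman equation and travelling fronts

Compare (2.1) with the particle system of Brunet and Derrida (2004):

$$
V_s=\max_a\{\rho_{sa}+\beta P_{sa}\cdot V\},\qquad X_i(t+1)=\max_j\{\xi_{ij}(t+1)+X_j(t)\}.
$$

They observed that, for i.i.d. Gumbel $\xi_{ij}(t)$, the vector $X(t+1)$ is an i.i.d. Gumbel sample shifted by $\log\sum_je^{X_j(t)}$. Comets, Quastel and Ramírez (2013) proved that the position of this front has stable fluctuations of index one.

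We borrow the idea that exponential tails reduce the interaction to a single scalar. Their argument, however, needs the noise at each step to be independent of the current configuration. In (2.1) the disorder is quenched, and $V$ depends on every variable on the right. We handle this through a determinant. The Dirichlet average is a second difference, and it is what produces the table above.

## 4 A toolkit from probability

### 4.1 Dirichlet vectors

The Beta-Gamma algebra gives $P=(\gamma_1,\dots,\gamma_N)/\gamma$, where the $\gamma_i$ are independent Gamma variables of shape $\kappa/N$ and their sum $\gamma$ is independent of $P$ (see Pitman, 2018). Weighting the law of $P$ by $NP_i$ raises the $i$th shape by one. Hence, for nonnegative $f$,

$$
N\,\mathbb E[P_if(P)]=\mathbb Ef\big(Be_i+(1-B)P\big), \tag{4.1}
$$

where $e_i$ is the $i$th unit vector and $B\sim\mathrm{Beta}(1,\kappa)$ is independent of $P$.

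We also use the stick-breaking representation of Sethuraman (1994),

$$
P\overset d=\sum_{l\ge1}p_le_{I_l}. \tag{4.2}
$$

Here the $I_l$ are i.i.d. uniform states. The weights $p_l\ge0$ are independent of them and sum to one, and $p_1\sim\mathrm{Beta}(1,\kappa)$.

### 4.2 The function $w$

In this notation $w(x)=\mathbb Ee^{-x(1-B)}$. Set

$$\psi(x)=\mathbb Ee^{xB}=e^xw(x).$$

The function $\psi$ increases, $w$ decreases, and $z$ is concave. For $y\ge0$ we have $\psi(x-y)\ge e^{-y}\psi(x)$. For $x\ge0$ we have $e^{-x}\le w(x)\le1$ and $z(x)\ge xw(x)$. If $\kappa>1$, then $z(x)\le\mathbb E(1-B)^{-1}=\kappa/(\kappa-1)$.

A substitution gives

$$
w(x)=x^{-\kappa}\,\kappa\int_0^xu^{\kappa-1}e^{-u}\,du\qquad(x>0). \tag{4.3}
$$

In particular,

$$
e^{-1}x^{-\kappa}\le w(x)\le2x^{-\kappa}\qquad(x\ge1,\ \kappa\le2). \tag{4.4}
$$

Also $w(L)\sim\Gamma(\kappa+1)L^{-\kappa}$ when $\kappa\le cL$ with $c<1$. The table follows from these estimates, Stirling's formula, and the fact that $w(L)$ decreases in $\kappa$.

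**Lemma 4.1.** Let $h(x)=\psi(x)^2e^{-x}=e^xw(x)^2$. For all $\kappa>0$ and $b\ge0$, we have $\int_0^bh\le C+3h(b)$, with $C$ absolute.

*Proof.* For $0\le x\le3\kappa$, use $p+\frac13\log(1-p)\le\frac13$ to obtain

$$\psi(x)=1+x\int_0^1e^{px}(1-p)^\kappa\,dp\le1+xe^{x/3}.$$

Thus $h(x)\le(1+x)^2e^{-x/3}$ on this range. By (4.3), $x^\kappa w(x)$ increases, so $h'/h\ge1-2\kappa/x$. Hence $h\le3h'$ for $x\ge3\kappa$. Integrate the two bounds. ∎

### 4.3 Functions of a Gumbel vector

Let $G=(G_1,\dots,G_N)$ have i.i.d. coordinates with density $\exp(-x-e^{-x})$. Their mean is positive, so $\Pr(\bar G\ge0)\to1$. Moreover $\Pr(\max_iG_i\le L+K)=\exp(-e^{-K})$.

Every log-concave density on the line satisfies a Poincaré inequality (Bobkov, 1999), and the inequality tensorises. Therefore, for Lipschitz $f$ and an absolute constant $C$,

$$
\operatorname{Var}f(G)\le C\,\mathbb E\|\nabla f(G)\|_2^2. \tag{4.5}
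$$

Call a sequence $Y_N$ *concentrated* if $Y_N-m_N\to0$ in probability for some constants $m_N$. Equivalently, the difference of two independent copies tends to zero in probability, and then medians can serve as $m_N$. By Chebyshev's inequality the following is sufficient: for each $\varepsilon>0$, outside an event of probability at most $\varepsilon+o(1)$, $Y_N$ is within $o_P(1)$ of a variable of variance at most $\varepsilon+o(1)$.

To rule out concentration we use perturbations, in the manner of Chatterjee (2019).

**Lemma 4.2.** Obtain $G'$ from $G$ either by adding $N^{-1/2}$ to every coordinate, or by adding $1$ to the largest coordinate. If $f_N(G)$ is concentrated, then $f_N(G')-f_N(G)\to0$ in probability.

*Proof.* Shifting one coordinate by $\log r\ge0$ has likelihood ratio $r\exp(-(r-1)e^{-x})$. This is at most $r$, and its second moment is $r^2/(2r-1)\le1+(r-1)^2$.

The first perturbation therefore has a likelihood ratio bounded in $L^2$. The second is an injective piecewise translation, so its likelihood ratio is at most $e$. In both cases, sets of vanishing probability for $G$ have vanishing probability for $G'$. Hence $f_N(G')-m_N\to0$ with the same constants $m_N$. ∎

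## 5 Solution of the model

For $g\in\mathbb R^N$ define

$$
Z(g)=\mathbb E_Pe^{\beta P\cdot g},\qquad\Lambda(g)=\log Z(g).
$$

Then $\Lambda(g+c\mathbf 1)=\Lambda(g)+\beta c$. The partial derivatives of $\Lambda$ are nonnegative and sum to $\beta$.

### 5.1 The disorder average

**Proposition 5.1.** Suppose Assumptions 1 and 3 hold, $A\ge3$, and the $P_{sa}$ have any common law on the simplex. For every $N$ and $\beta$,

$$
d_{TV}\Big(V,\ G+H\big(\log A+\Lambda(G)\big)\mathbf 1\Big)\le\frac{3N\log^2A}{A}.
$$

*Proof.* Fix the transitions. Equation (2.1) defines a piecewise linear bijection $Q\mapsto\rho$ of $\mathbb R^{NA}$. On the cone where a deterministic policy $\pi$ is strictly greedy, this map is block triangular. Its determinant is $\det(I-\beta P^\pi)>0$, where $P^\pi$ has rows $P_{s\pi(s)}$. In particular $Q$ has a density, and ties have probability zero.

Let $\Omega=\{v:\min v>\beta\max v\}$. For $v\in\Omega$, every $v_s-\beta P_{sa}\cdot v$ is positive. Change variables, integrate each non-greedy coordinate over $(-\infty,v_s)$, and average over the transitions. The density of $V$ on $\Omega$ is

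$$
\sum_\pi\mathbb E\Big[\det(I-\beta P^\pi)\prod_s\Big(e^{-v_s+\beta P_{s\pi(s)}\cdot v}\prod_{a\ne\pi(s)}\big(1-e^{-v_s+\beta P_{sa}\cdot v}\big)\Big)\Big].
$$

The determinant is linear in each row and the rows are independent, so we may average one row at a time. We have

$$\mathbb E\big[e^{\beta P\cdot v}(e_s-\beta P)\big]=Z(v)(e_s-\beta q),$$

where $q=\mathbb E[Pe^{\beta P\cdot v}]/Z(v)$ is a probability vector that does not depend on $s$. Since $\det(I-\beta\mathbf 1q^{\top})=1-\beta$, the density on $\Omega$ equals

$$
(1-\beta)\prod_sf_A\big(v_s-\Lambda(v)\big),\qquad f_A(x)=Ae^{-x}(1-e^{-x})^{A-1}. \tag{5.1}
$$

On $(0,\infty)$, $f_A$ is the density of the maximum of $A$ independent unit exponentials. Let $M$ have i.i.d. coordinates with this law. The smooth map $v\mapsto v-\Lambda(v)\mathbf 1$ has Jacobian $1-\beta$ and inverse $m\mapsto m+H\Lambda(m)\mathbf 1$. So $W=M+H\Lambda(M)\mathbf 1$ also has density (5.1) on $\Omega$, and $d_{TV}(V,W)\le\Pr(W\notin\Omega)$.

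Since $\Lambda(M)\ge\beta\min M$,

$$\min W-\beta\max W\ge(1+\beta)\min M-\beta\max M.$$

This is positive if $\max M\le2\min M$. Taking $t=\log(A/\log A)$ gives

$$
\Pr(W\notin\Omega)\le\Pr(\min M\le t)+\Pr(\max M>2t)\le\frac NA+\frac{N\log^2A}A.
$$

Finally, $Ae^{-M_s}$ has density $(1-y/A)^{A-1}$ on $(0,A)$. Its ratio to $e^{-y}$ is largest at $y=1$, where it is at most $e^{1/A}$. Hence $d_{TV}(M,G+\log A\,\mathbf 1)\le1-e^{-N/A}\le N/A$. Substitute this vector for $M$ in $W$ and add the errors. ∎

### 5.2 The common field

Define the random field

$$S_N=\beta H\Lambda(G).$$

**Proposition 5.2.** Under Assumptions 1–4, any fixed number $k$ of distinct Q-values are jointly within $o(1)$ in total variation of

$$
\big(X_j+S_N+\beta H\log A\big)_{j\le k}. \tag{5.2}
$$

The $X_j$ are independent of $G$ and are i.i.d. copies of $\rho+\beta\sum_lp_l\tilde G_l$. Here $\rho$ is a unit exponential, the $p_l$ are the weights in (4.2), the $\tilde G_l$ are i.i.d. Gumbel, and these three ingredients are independent.

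*Proof.* Write $(\rho_j,P_j)$ for the parameters of the chosen pairs. Replace them by independent copies, and let $V'$ be the new value vector. By symmetry, a given action is greedy with probability $1/A$. If none of the chosen pairs is greedy in either model, each model's optimal policy has the same value in the other, so $V=V'$. This has probability at least $1-2k/A$.

The vector $V'$ is independent of the $(\rho_j,P_j)$. By Proposition 5.1 we may therefore replace the Q-values by

$$\rho_j+\beta P_j\cdot G+S_N+\beta H\log A,$$

with $G$ independent of the $(\rho_j,P_j)$.

Let $F$ be the Gumbel distribution function and $\hat F$ the empirical distribution function of $G$. By (4.2), we may realise $P_j\cdot G$ as $\sum_lp_{jl}\hat F^{-1}(U_{jl})$, with independent uniform $U_{jl}$. Put $\tilde G_{jl}=F^{-1}(U_{jl})$. Then

$$
\mathbb E\Big|P_j\cdot G-\sum_lp_{jl}\tilde G_{jl}\Big|\le\mathbb E\int|\hat F-F|\le N^{-1/2}\int\sqrt{F(1-F)}\longrightarrow0.
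$$

Translating a unit exponential by $u$ changes its law by at most $|u|$ in total variation. Apply this to the $\rho_j$, conditionally on everything else. ∎

**Lemma 5.3.** Suppose Assumptions 1–4 hold. If $S_N$ is concentrated, the Q-values are asymptotically independent. If $\liminf\Delta_N=0$, then $S_N$ is concentrated along a subsequence.

*Proof.* If $S_N-m_N\to0$, the same translation bound lets us replace $S_N$ by $m_N$ in (5.2). The result is a product law, which proves the first claim.

For the second, centre $S_N$ at a median and let $F_N$ be the distribution function of $X_1$. Along a subsequence on which $\Delta_N\to0$, Proposition 5.2 gives $\operatorname{Var}F_N(x-S_N)\to0$ for every $x$.

The $F_N$ are 1-Lipschitz and $\mathbb E|X_1|\le C$. Along a further subsequence, $F_N$ converges uniformly to a continuous distribution function $F_\infty$, and $S_N$ converges in law on $[-\infty,\infty]$ to some $S$. Thus $F_\infty(x-S)$ is almost surely constant for each $x$.

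If $s<s'$ both lay in the support of $S$, then $F_\infty(x-s)=F_\infty(x-s')$ for all real $x$. This is impossible for a distribution function. So $S$ is constant, and the centring forces $S=0$. ∎

### 5.3 Example

As $\kappa\to\infty$ at fixed $N$, we have $\Lambda(G)\to\beta\bar G$. Replacing $\bar G$ by its mean, the Euler–Mascheroni constant, gives the extreme value form of DMFP for exponential mean-rewards. As $\kappa\to0$, we have $\Lambda(G)\to\log(N^{-1}\sum_ie^{\beta G_i})$, a discounted version of the Brunet–Derrida front position. The first expression weights all states equally. For $\beta$ near one, the second is sensitive to the best state.

### 5.4 Response of the field to one state

The next lemma measures this sensitivity at every $\kappa$.

**Lemma 5.4.** Under Assumption 2, every $g\in\mathbb R^N$ satisfies

$$
\partial_i\Lambda(g)\le\frac\beta N\,\psi\big(\beta g_i-\Lambda(g)\big). \tag{5.3}
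$$

If $\bar g\ge0$, then $\Lambda(g)\ge0$ and

$$
\partial_i\Lambda(g)\ge\frac\beta N\frac{\psi(\beta g_i)}{Z(g)},\qquad Z(g)\ge\frac1N\sum_i\psi(\beta g_i). \tag{5.4}
$$

*Proof.* By (4.1),

$$
N\partial_iZ(g)=\beta\,\mathbb E_B\Big[e^{\beta Bg_i}\,\mathbb E_Pe^{\beta(1-B)P\cdot g}\Big].
$$

By Jensen's inequality, the inner expectation lies between $e^{\beta(1-B)\bar g}$ and $Z(g)^{1-B}$. This gives both derivative bounds. Jensen's inequality also gives $\Lambda(g)\ge\beta\bar g$. For the last claim, sum the lower bound over $i$ and use $\sum_i\partial_i\Lambda=\beta$. ∎

**Lemma 5.5.** Under Assumption 2, $\mathbb E[Z(G);\ \max G\le2L]\le Cz(L)$ for $N\ge2$, with $C$ absolute.

*Proof.* The expectation equals $\mathbb E\prod_im(\beta P_i)$, where $m(t)=\mathbb E[e^{tG_1};G_1\le2L]$. For $0\le t\le1/2$, log-convexity gives $m(t)\le\Gamma(1-t)\le\Gamma(1/2)^{2t}\le4^t$.

At most one $P_i$ exceeds $1/2$. For that index use $m(\beta P_i)\le1+\int_0^{2L}e^{-(1-P_i)x}dx$. We obtain

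$$
\prod_im(\beta P_i)\le4\Big(1+2\sum_iP_i\int_0^{2L}e^{-(1-P_i)x}dx\Big).
$$

By (4.1) and $\Pr(P_1>1/2)\le2/N$,

$$
\mathbb E\sum_iP_ie^{-(1-P_i)x}=\mathbb Ee^{-(1-B)(1-P_1)x}\le w(x/2)+2/N.
$$

The required expectation is thus at most $4(1+4z(L)+8L/N)$. Finally, $z(L)\ge1-1/N$. ∎

## 6 The critical horizon

**Theorem 6.1.** Suppose Assumptions 1–4 hold, for arbitrary sequences $\kappa>0$ and $\beta\in[1/2,1)$. Let $H_*$ be given by (1.1).

1. If $H=o(H_*)$, the Q-values are asymptotically independent.
2. If $H\ge cH_*$ for some fixed $c>0$, then $\liminf\Delta_N>0$.

Both statements hold along subsequences, so $H=o(H_*)$ is necessary and sufficient.

### 6.1 Dependence at and above the threshold

*Proof of part 2.* Suppose not. By Lemma 5.3, $S_N$ is concentrated along a subsequence. Passing to a further subsequence, we are in one of two cases.

*Case 1: $H\ge c\sqrt N$.* Adding $N^{-1/2}$ to every coordinate of $G$ increases $S_N$ by $\beta^2H/\sqrt N\ge c/4$. This contradicts Lemma 4.2.

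*Case 2: $H\ge cz(L)/w(L)$.* In particular $H\ge cL$. By Lemma 5.5 and Markov's inequality, there is an absolute $C_0$ such that the event

$$
\max G\ge L,\qquad\bar G\ge0,\qquad Z(G)\le C_0z(L)
$$

has probability at least $1/2$ for large $N$. Here we used $\Pr(\max G\ge L)=1-e^{-1}$ and $\Pr(\max G>2L)\le1/N$.

On this event, raise the largest coordinate continuously by $1$. Along the way $Z\le eC_0z(L)$. Moreover,

$$\psi(\beta L)\ge e^{-L/H}\psi(L)\ge e^{-1/c}Nw(L).$$

By (5.4), the field $S_N$ increases by at least

$$
\beta^2H\,\frac{e^{-1/c}w(L)}{eC_0z(L)}\ge\frac{c\,e^{-1/c}}{4eC_0}.
$$

This again contradicts Lemma 4.2. ∎

### 6.2 Independence below the threshold

For $\lambda,b\ge0$, define the truncated variable

$$\Lambda_{\lambda,b}=\max\{\lambda,\Lambda(G\wedge b)\},$$

where $G\wedge b$ is the coordinatewise minimum. By (4.5) and (5.3),

$$
\operatorname{Var}\Lambda_{\lambda,b}\le\frac CN\Big(1+\int_0^b\psi(\beta x-\lambda)^2e^{-x}dx\Big). \tag{6.1}
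$$

With Lemma 4.1 this gives, for every $\kappa$,

$$
\operatorname{Var}\Lambda_{0,b}\le C\big(N^{-1}+e^{b-L}w(b)^2\big). \tag{6.2}
$$

*Proof of part 1.* Fix $K>0$ and set $b=L+K$, so that $\Pr(\max G>b)\le e^{-K}$. We shall choose a deterministic $\lambda\ge0$ such that

$$
\Pr(\Lambda(G)\ge\lambda)\to1,\qquad H^2\operatorname{Var}\Lambda_{\lambda,b}\to0. \tag{6.3}
$$

Since $K$ is arbitrary, $S_N$ is then concentrated, and Lemma 5.3 applies. We may treat the indices with $\kappa\ge2$ and those with $\kappa<2$ separately.

*Case 1: $\kappa\ge2$.* Take $\lambda=0$. Since $z(L)\le2$, the hypothesis gives $H=o(\sqrt N)$ and $Hw(L)\to0$. Now (6.3) follows from (6.2) and $\Pr(\bar G\ge0)\to1$.

*Case 2: $\kappa<2$.* Here $Z$ can be large, which damps the response to the best state, so we first bound it below. Put $R=\min\{H,L/4\}$, which is at least $2$ for large $N$.

The i.i.d. variables $\psi(\beta G_i)1\{0\le G_i\le R\}$ are bounded by $N^{1/4}$. On $[0,R]$ we have $\psi(\beta x)\ge e^{-1}\psi(x)$, and the Gumbel density is at least $e^{-1-x}$. Their mean is therefore at least $e^{-2}z(R)$, where $z(R)\ge1-e^{-2}$. By Chebyshev's inequality and (5.4), $Z(G)\ge z(R)/10$ with probability tending to one. The first part of (6.3) thus holds for

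$$\lambda=\log\max\{1,z(R)/10\}\in[0,\log L].$$

For $0\le x\le L/4$, use $\psi(\beta x-\lambda)\le e^x$. For $x\ge L/4$ and large $N$, we have $\beta x-\lambda\ge L/10$, so (4.4) gives

$$
\psi(\beta x-\lambda)=e^{x-x/H-\lambda}w(\beta x-\lambda)\le Ce^x\,\frac{e^{-L/(4H)}w(L)}{z(R)}.
$$

Concavity gives $z(R)\ge(R/L)z(L)$. For either value of $R$, we have $(L/R)e^{-L/(4H)}\le4$. The last fraction is therefore at most $4w(L)/z(L)\le4/H_*$. Substituting in (6.1),

$$
\operatorname{Var}\Lambda_{\lambda,b}\le CN^{-3/4}+Ce^KH_*^{-2}.
$$

By (4.4), $H_*\le L/w(L)\le eL^3$. Since $H=o(H_*)$, the second part of (6.3) follows. ∎

### 6.3 Heavy tails at the threshold

Since $\Pr(e^{G_1}>x)\sim1/x$, the classical stable limit theorem gives

$$
\frac1N\sum_ie^{G_i}-\log N\ \Rightarrow\ \Xi, \tag{6.4}
$$

where $\Xi$ is stable of index one and totally skewed to the right (see Comets et al., 2013, Section 3.2).

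**Theorem 6.2.** Suppose Assumptions 1–4 hold, $\kappa>1$ is fixed, and $H/(\log N)^\kappa\to t\in(0,\infty)$. There are constants $m_N$, and constants $c_N$ bounded away from zero and infinity, such that the common field in (5.2) satisfies $(S_N-m_N)/c_N\Rightarrow\Xi$.

*Proof.* We have $Hw(L)\to\tau=t\,\Gamma(\kappa+1)$, $L/H\to0$ and $z(L)\le C$. By (6.2) with $b=L+K$ and $K$ arbitrary, $\Lambda(G)$ is concentrated. By Lemmas 5.4 and 5.5, its median $\lambda_N$ lies in $[0,C]$ for large $N$. Set $c_N=\tau e^{-\lambda_N}$.

Now fix $K>0$, take $b=L-K$, and consider the segment from $G\wedge b$ to $G$. With probability tending to one, $\bar g\ge0$ on the whole segment. Only $O_P(1)$ coordinates move, and each stays within $O_P(1)$ of $L$. By (5.3), $\Lambda$ changes by $O_P(w(L))$. Hence $\Lambda=\lambda_N+o_P(1)$ uniformly on the segment.

For a moving coordinate, $\beta g_i=g_i+o_P(1)$. Also $w(L+u)/w(L)\to1$ uniformly for bounded $u$. The bounds (5.3) and (5.4) therefore agree to first order:

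$$
\partial_i\Lambda(g)=(1+o_P(1))\,e^{-\lambda_N}w(L)\,\frac{e^{g_i}}N.
$$

Integrating along the segment gives

$$
S_N-\frac{c_N}N\sum_ie^{G_i}=\beta H\Lambda_{0,b}-\frac{c_N}N\sum_ie^{G_i\wedge b}+o_P(1).
$$

The first term on the right has variance at most $Ce^{-K}+o(1)$, by (6.2). So does the second, since $\mathbb Ee^{2(G_1\wedge b)}\le Ce^b$. As $K$ is arbitrary, the left side is concentrated. Now apply (6.4). ∎

### 6.4 A fixed number of actions

The following results drop Assumption 4. They are proved in Appendices A and B.

**Theorem 6.3.** Suppose Assumptions 1 and 2 hold, $\kappa=N$, and $A$ is fixed. Let the mean-rewards have a fixed common continuous law of finite variance. Let $M_s=\max_a\rho_{sa}$ have mean $\mu$ and variance $\sigma^2$. For any sequence of horizons and each fixed pair,

$$
Q_{sa}=\rho_{sa}+\beta H\bar M+O_P(N^{-1/2})+o_P(H/\sqrt N). \tag{6.5}
$$

If $H/\sqrt N\to t\in[0,\infty)$, the variables $Q_{sa}-\beta H\mu$ converge in finite-dimensional distributions to $\rho_{sa}+t\sigma\xi$. Here $\xi$ is a single standard Gaussian, independent of the mean-rewards. Moreover, $\Delta_N\to0$ if and only if $H=o(\sqrt N)$.

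At $t=0$ this is the DMFP prediction for the optimal Q-values.

**Theorem 6.4.** Suppose Assumptions 1–3 hold, $A\ge2$ is fixed, and $\kappa\le1/\log N$. If $c\log N\le H\le N$ for some fixed $c>0$, then $\liminf\Delta_N>0$.

## 7 Discussion

### 7.1 Interpretation of the threshold

The ceiling $\sqrt N$ arises because all states share an empirical average. Its fluctuation has order $N^{-1/2}$, and the Bellman equation multiplies it by $H$.

The other term in (1.1) comes from optimisation. The best state lies about $\log N$ above a typical one, and the agent selects the rare actions that put much of their mass on it. The proof shows that, near the threshold, raising this state's value by one moves $\Lambda$ by at least a constant times $w(\log N)/z(\log N)$, with probability bounded below.

The second cumulant of a Dirichlet mean does not detect this effect. The variance of $P\cdot x$ is the empirical variance of $x$ divided by $\kappa+1$, and the vanishing of this term is the key simplification in the derivation of DMFP. It vanishes both for $\kappa=N$ and for $\kappa=0.1\log N$. In the family of Theorem 6.1, the critical horizons of these two priors nevertheless differ by a power of $N$.

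### 7.2 Two kinds of breakdown

Stamatescu (2022) reports a breakdown for Dirichlet parameters $1/N$, which is our $\kappa=1$. In our family this has two parts. At every horizon the marginal law acquires a non-degenerate Dirichlet mean, as Proposition 5.2 shows. Independence survives this change, and is lost only at $H\asymp\log N\log\log N$.

### 7.3 Remaining technical challenges

The full formula (1.1) is proved only for exponential mean-rewards and many actions. For fixed $A$, Theorem 6.3 is sharp, Theorem 6.4 gives only the failure side, and the intermediate concentrations remain open. Their thresholds may depend on $A$ and on the reward tail. Our results also concern the optimal Q-values under identical priors. They do not cover posteriors that differ between states, or the large deviations principle conjectured for the iterates.

## Appendix A: Proof of Theorem 6.3

Write $d_{sa}(x)=P_{sa}\cdot x-\bar x$. In the Beta-Gamma representation with $\kappa=N$, for deterministic $x$,

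$$\gamma\,d_{sa}(x)=\sum_i(\gamma_i-1)(x_i-\bar x),$$

where the $\gamma_i$ are unit exponentials. The two factors on the left are independent and $\mathbb E\gamma^4\ge N^4$. Therefore

$$
\mathbb E\,d_{sa}(x)^4\le9\|x\|_2^4/N^4. \tag{A.1}
$$

Define

$$
M'_s=\max_a\{\rho_{sa}+\beta d_{sa}(M)\},\qquad D=M'-M,\qquad W=M'+\beta H\overline{M'}\,\mathbf 1.
$$

The Bellman operator $T$ satisfies $(TW)_s=\max_a\{\rho_{sa}+\beta d_{sa}(M')\}+\beta H\overline{M'}$. Since $T$ is a $\beta$-contraction,

$$
\|V-W\|_\infty\le H\|TW-W\|_\infty\le H\max_{s,a}|d_{sa}(D)|. \tag{A.2}
$$

Condition on the mean-rewards. We may assume $\|M\|_2^2\le CN$, since this has probability tending to one. Each $D_s$ then depends only on the transitions at $s$. It satisfies $|D_s|\le\eta_s:=\max_a|d_{sa}(M)|$, and (A.1) gives $\mathbb E\eta_s^4\le CN^{-2}$. It follows that $\mathbb E\|D\|_2^4\le C$.

The vector $D-D_se_s$ is independent of $P_{sa}$. By (A.1), both $d_{sa}(D-D_se_s)$ and $d_{sa}(e_s)$ have fourth moment at most $CN^{-4}$. Their largest absolute values over the $NA$ pairs are thus $O_P(N^{-3/4})$. Since $\|D\|_\infty=O_P(1)$, we obtain

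$$
\max_{s,a}|d_{sa}(D)|=O_P(N^{-3/4}). \tag{A.3}
$$

Next we show that $\bar D=o_P(N^{-1/2})$. Its conditional variance is $O(N^{-2})$. For its conditional mean, let $a_s$ be the action with largest mean-reward at $s$, and let $\delta_s>0$ be its lead over the next best, with $\delta_s=\infty$ if $A=1$. If $2\eta_s<\delta_s$, then $D_s=\beta d_{sa_s}(M)$. The variable $d_{sa_s}(M)$ has conditional mean zero, so

$$
\big|\mathbb E[D_s\mid\rho]\big|\le2\,\mathbb E[\eta_s;\,2\eta_s\ge\delta_s\mid\rho]\le\frac C{\sqrt N}\min\Big\{1,\frac1{\sqrt N\delta_s}\Big\}.
$$

The law of $\delta_s$ does not depend on $N$. By dominated convergence, the average over $s$ of the minimum tends to zero in mean. This proves the claim about $\bar D$.

By (A.2) and (A.3),

$$
Q_{sa}=\rho_{sa}+\beta d_{sa}(M)+\beta H(\bar M+\bar D)+O_P(HN^{-3/4}),
$$

which gives (6.5).

The stated limit follows from the central limit theorem, since finitely many states contribute negligibly to $\sqrt N(\bar M-\mu)$. The limiting marginals are continuous, so the joint distribution functions converge uniformly. The limit is a product law when $t=0$, and has covariance $t^2\sigma^2>0$ otherwise. If $H/\sqrt N\to\infty$, then $Q_{11}$ and $Q_{21}$, centred and rescaled, converge jointly to the same Gaussian, so $\liminf\Delta_N\ge1/4$. Taking subsequences completes the proof. ∎

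## Appendix B: Proof of Theorem 6.4

Let $\Phi_x$ be the fraction of states with $Q_{s1}>xH$. By exchangeability of the states,

$$\operatorname{Var}\Phi_x\le\Delta_N+1/N.$$

We find a constant $x$ for which $\mathbb E\Phi_x\le1/256$, while $\Pr(\Phi_x\ge1/128)$ is bounded away from zero. This proves the theorem. The second event is caused by one rewarding loop. Short cycles play a similar role in the random minimum mean cycle problem (Mathieu and Wilson, 2013).

**Typical values are $O(H)$.** Give the arc $s\to s'$ the weight

$$J_{ss'}=\sum_aP_{s'|sa}\,e^{(\rho_{sa}-x)/2},$$

and give a walk the product of its arc weights. The rows of $J$ are independent, and $\mathbb EJ_{ss'}=\theta/N$ with $\theta=2Ae^{-x/2}$.

Fix $s$ and suppose $\theta<1$. The total weight of nonempty self-avoiding paths from $s$ has mean at most $\theta/(1-\theta)$. So does the total weight of all rooted simple cycles, including loops. Choose $x$ so large that both totals are at most $1/3$ with probability at least $255/256$.

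Repeatedly erase the first cycle completed by a walk. The walk can be recovered from the final self-avoiding path and the ordered list of erased rooted cycles: in reverse order, reinsert each cycle at the first visit to its root. On the event above, the total weight of walks from $s$ is therefore at most $(1+\frac13)/(1-\frac13)=2$. The nonempty walks have total weight at most $1$.

Let $R_n$ be the sum of the first $n$ mean-rewards along an optimal trajectory from $s$. Averaging over the trajectory only, we get $\mathbb Ee^{(R_n-xn)/2}\le(J^n\mathbf 1)_s\le1$. Hence $\mathbb ER_n\le xn$ by Jensen's inequality, and

$$Q_{s1}\le V_s=(1-\beta)\sum_{n\ge1}\beta^{n-1}\mathbb ER_n\le xH.$$

Thus $\mathbb E\Phi_x\le1/256$.

**Many states can reach a common target.** Represent each $P_{sa}$ by (4.2). Write $I_{sa}$ for its first state and $B_{sa}$ for its first weight. Then

$$
\mathbb E\log\frac1{B_{sa}}=\int_0^1\frac{1-(1-p)^\kappa}p\,dp\le\kappa\int_0^1\frac{-\log(1-p)}p\,dp\le\frac2L.
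$$

Say that $s$ *leads to* $u$ if some self-avoiding path of arcs $s'\to I_{s'a}$ runs from $s$ to $u$, begins with action $1$, has length between $1$ and $2L$, and has $\prod B_{s'a}\ge e^{-8}$. This event does not involve the parameters at $u$.

Choose an integer $d$ with $N/16<2^d\le N/8$, so that $d+1\le2L$. From $s$ take action $1$, and then explore actions $1$ and $2$ breadth first for $d$ further generations. Discard any arc that lands on a state already seen. When generation $j\in\{0,\dots,d\}$ is revealed, at most $2^{j+1}$ states have been seen. Each of the $2^d$ action sequences therefore survives with probability at least $1-2^{d+2}/N\ge1/2$.

The weights are independent of the targets. Along a surviving path, $\sum\log(1/B)$ has mean at most $4$, so it is at most $8$ with probability at least $1/2$. Surviving paths have distinct endpoints. Hence $s$ leads to at least $2^d/4\ge N/64$ states in expectation.

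Call $u$ *popular* if at least $N/128$ states lead to it. By symmetry, the expected fraction of states leading to $u$ is at least $1/64$. So $u$ is popular with probability at least $1/128$.

**One loop raises all their values.** For a constant $y>0$, call $u$ a *trap* if $I_{u1}=u$, $B_{u1}\ge\beta$ and $\rho_{u1}\ge y$. Since $H\le N$ and $\kappa\le1/L$, this has probability

$$N^{-1}H^{-\kappa}e^{-y}\in[e^{-1-y}/N,\ 1/N].$$

It is independent of whether $u$ is popular. The number $Y$ of popular traps thus has $\mathbb EY\ge e^{-1-y}/128$. It is at most the number of traps, a binomial variable of mean at most one, so $\mathbb EY^2\le2$. Hence $\Pr(Y>0)\ge(\mathbb EY)^2/2$ is bounded away from zero.

Mean-rewards are nonnegative, so a trap has value at least $y/(1-\beta^2)\ge yH/2$. Since $\beta\ge e^{-2/H}$ and $H\ge cL$, every $s$ that leads to a trap satisfies

$$Q_{s1}\ge\beta^{2L}e^{-8}\,yH/2\ge e^{-8-4/c}\,yH/2.$$

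Choose $y$ so that this exceeds $xH$. Then $Y>0$ implies $\Phi_x\ge1/128$. ∎
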